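# Randomised block-coordinate Frank-Wolfe over networks: near-optimal regret with communication additive in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed online algorithms over a $d$-dimensional simplex usually exchange about $d/\varepsilon^2$ numbers to reach average regret $\varepsilon$. Sampling coordinates of each new gradient does not reduce this total. We show that sampling blocks of the *accumulated* gradient does. For any sequence of smooth convex losses fixed in advance, a randomised Frank-Wolfe algorithm reaches average regret $\varepsilon$ with $\tilde O(d+\varepsilon^{-2})$ bits per link over the whole horizon. The guarantee extends down to regret $\tilde O(\sqrt{DT})$, where $D$ is the network diameter and $T$ is the horizon. For linear losses, that is, for the distributed experts problem, $\tilde O(d+\varepsilon^{-1})$ expected bits suffice, and we prove a matching lower bound up to logarithms. On one machine, the method attains regret $\tilde O(\sqrt T)$ over the convex hull of $d$ points of $\mathbb R^N$ in total time $\tilde O(N(d+T))$, apart from one gradient evaluation per round.

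## 1 Introduction

Many tasks in machine learning, sensing and resource allocation require a network of agents to take decisions while their private objectives change. When the decisions are constrained, Frank-Wolfe methods are attractive because each update moves towards one vertex of the feasible set [2, 3]. In high dimension, however, the gradient used to select that vertex is expensive to compute and to exchange. Li et al. [1] therefore let each agent use only a random subset of its gradient coordinates. This raises a basic question: how many coordinates does the network need in total in order to learn?

Existing answers multiply the dimension by the number of updates. The algorithms in [4, 5] exchange about $d/\varepsilon^2$ numbers per link for average regret $\varepsilon$. Compressed gossip shortens the messages, but its regret bounds deteriorate with the compression ratio [6, 7]. For distributed experts [8], the protocols of Jia et al. [9] and Woodruff and Zhou [10] also contain a term $d/\varepsilon^2$, and [9] gives a corresponding lower bound for memory-limited servers. Smaller costs are known for identically distributed data [11] and for offline problems with partitioned atoms [12].

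There is a reason for this product. Shamir [13] showed that a learner extracting $b$ bits from each loss vector has regret $\Omega(\min\{T,\sqrt{dT/b}\})$. Thus, masking each new gradient cannot beat $d/\varepsilon^2$ by more than logarithmic factors.

In this paper, the agents accumulate their local gradients, and the network reads only those blocks of the sum that have moved. An adversary can make every block move repeatedly. Our main observation is that the learner can convert such movement into negative regret, and can then afford to track the sum less accurately. As a result, an average coordinate needs refreshing only polylogarithmically many times.

The main contributions are as follows:

- For smooth convex losses, we reduce the communication per link from about $d/\varepsilon^2$ to $\tilde O(d+\varepsilon^{-2})$. To our knowledge, this is the first additive bound for arbitrary heterogeneous loss sequences.
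- For linear losses, we determine the worst-case communication per link to be $\tilde\Theta(d+\varepsilon^{-1})$.
- We obtain regret $\tilde O(\sqrt T)$ over an explicitly listed polytope in nearly linear total time.

Several ingredients have precedents. Negative regret pays for neglected experts in memory-efficient learning [14, 15], and trend following at many time scales appears in [16]. Dyadic maintenance of a moving vector, and rejection sampling that conceals a sketch, are used in [17, 18]. We also adapt the shrinking dartboard [19] and use the perturbed leader [20]. The new step is a choice of weights for which the regret analysis itself bounds the maintenance cost.

Section 2 introduces the notation. Section 3 describes the algorithms, Section 4 states the results, and Section 5 proves them. Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

Let $\mathcal M$ be the probability simplex in $\mathbb R^d$, $d\ge2$, with vertices $e_i$. A polytope with $d$ listed vertices, such as an $\ell_1$ ball, is treated by using the vertex weights as variables.

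We write $\ell=\ln(dT)$ and $\Delta y(t)=y(t+1)-y(t)$. The notation $\tilde O$ hides powers of $\log(ndT)$, where $n$ is the number of agents. Define
$$\psi(s)=\max\{-1,\min\{1,s\}\},\qquad \Psi(s)=\int_0^s\psi,\qquad \chi(s)=\min\{1,s^2\}.$$
Then $\chi\le2\Psi$ and $\chi(s+s')\le2\chi(s)+2\chi(s')$.

### 2.2 Graph

The agents are the vertices of a connected undirected graph of diameter $D\ge1$. In each round, an agent may send a bit string, possibly empty, to each neighbour. We count the bits crossing each link during all $T$ rounds. We fix a spanning tree of depth at most $D$, whose root makes all random choices.

### 2.3 Regret

In round $t=0,\dots,T-1$, agent $k$ chooses a point of $\mathcal M$ and then receives a local loss $f_{k,t}$. Put $f_t=\frac1n\sum_kf_{k,t}$. The regret of an agent that plays $x_t$ is
$$\mathrm{Reg}_T=\mathbb E\sum_{t<T}f_t(x_t)-\min_{x\in\mathcal M}\sum_{t<T}f_t(x).$$
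In our algorithms, all agents play the same point.

### 2.4 Definitions

Fix a power of two $\tau\ge128$.

**Definition 1:** A real sequence $y(0),\dots,y(T)$ is *slow* if $y(0)=0$ and $|\Delta y(t)|\le2/\tau$. Its *level* is $u(t)=\varphi(y(t))$, where
$$\varphi(y)=y\ \ (y\le0),\qquad \varphi(y)=\ln(1+y)\ \ (y\ge0).$$
The functions $\varphi$, $\varphi'$ and $\ln\varphi'$ are 1-Lipschitz. Moreover, $\varphi'(y)=e^{-\varphi(y)_+}$ and $u(t)\le\ln(1+T)$.

**Definition 2:** Let $h=\tau/16$ and $m=\lceil\log_2T\rceil$. The *scales* are $W=2^lh$ for $0\le l<m$. A *window* is a pair $(a,W)$, where $a$ is a non-negative multiple of $W$. It is *active* at time $t$ if $a\le t<a+2W$. For $t\ge a$, its taper is
$$\theta_{a,W}(t)=\Big(1-\frac{t-a}{2W}\Big)_+.$$
At most $2m$ windows are active at any time.

**Definition 3:** The *trend*, *position* and *weight* of a slow sequence are
$$\mu(t)=\frac1{2m}\sum_{(a,W)\text{ active}}\theta_{a,W}(t)\,\psi\big(u(t)-u(a)\big),$$
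$$\pi(t)=\varphi'(y(t))\,\frac{2-\mu(t)}3,\qquad w(t)=e^{-y(t)}+\pi(t).$$
They depend on at most $2m+1$ terms of the sequence. Since $|\mu|\le1$, and $e^{-y}\le1/(1+y)$ for $y\ge0$,
$$0<\pi(t)\le1,\qquad \tfrac13e^{-u(t)}\le w(t)\le2e^{-u(t)}.\tag{1}$$

## 3 Problem description and algorithm design

We seek small regret with little total communication. We first describe the algorithms for a *fast network*, in which the root can perform $O(\log d)$ successive broadcasts and aggregations between decisions. Section 5 removes this simplification. Here the local gradients have entries in $[-1,1]$, and we append zero losses if necessary so that $T\ge2^{14}$.

**Aggregating step.** Agent $k$ rounds each entry of $\nabla f_{k,t}(x_t)$ towards zero to a multiple of $1/T$, obtaining $g_{k,t}$. Given a common reference coordinate $j_t$, it updates
$$y^k_i(t+1)=y^k_i(t)+\frac{g_{k,t}(i)-g_{k,t}(j_t)}\tau,\qquad y^k(0)=0.\tag{2}$$
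Let $g_t$ and $y(t)$ be the network averages of these vectors. No agent knows them in full. Each $y_i$ is slow, and we denote its level, position and weight by $u_i,\pi_i,w_i$.

**Block tracking step.** The root keeps estimates $\hat u_i$, initially zero. At each positive multiple $t$ of $h$, it refreshes $\hat u_i\leftarrow u_i(t)$ for every $i$ such that
$$|u_i(t)-u_i(t-W)|\ge\delta:=\frac1{16m}\quad\text{for some scale }W\text{ dividing }t.\tag{3}$$

To find these coordinates, arrange $1,\dots,d$ as the leaves of a balanced binary tree. A *block* is the set of leaves below a node. Initially, the root broadcasts independent uniform signs $\sigma_{\rho i}$ for $i\le d$ and $\rho\le r=\lceil24\ln(4dmT^3)\rceil$.

Let $b_i$ be the largest integer power of two not exceeding $e^{-(\hat u_i)_+}$. Changes to $b_i$ are broadcast. Using its value before the refresh, put
$$v_i=b_i\big(y_i(t)-y_i(t-W)\big),\qquad S_B=\frac1r\sum_{\rho=1}^r\Big(\sum_{i\in B}\sigma_{\rho i}v_i\Big)^2.$$
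A tested block is *open* if $S_B\ge\delta^2/100$. For each scale dividing $t$, the root first tests the full block and then, level by level, the children of open blocks. It checks (3) exactly at open leaves.

A *query* asks for one value $y_i(s)$ or one of the signed sums above. Its answer is an average of local numbers lying on a common grid of polynomial size. It can therefore be computed exactly with $O(\log(ndT))$ bits on each tree link.

**Frank-Wolfe step.** Let $p_t=w(t)/\|w(t)\|_1$. To sample from $p_t$, the root proposes $i$ with probability proportional to $e^{-\hat u_i}$, queries the values determining $w_i(t)$, and accepts with probability $w_i(t)e^{\hat u_i}/3$. It makes $O(\ell)$ proposals in parallel and takes the first accepted one.

> **Algorithm 1 (smooth convex losses).** Let $\tau$ be the least power of two that is at least $\sqrt{T\ln T}$. Set $\lambda=32\ln T/\tau$ and $x_0=p_0$, the uniform vector. In round $t$:
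>
> 1. Play $x_t$. Draw $j_t$ and $i$ independently from $p_t$.
> 2. Perform the aggregating step and any block tracking due at time $t+1$.
> 3. Put $q_i=1-e^{-6/\tau}w_i(t+1)/w_i(t)$. With probability $q_i/\lambda$, draw $i_t$ afresh from $p_{t+1}$. Otherwise, set $i_t=i$.
> 4. Broadcast $i_t$ and set $x_{t+1}=(1-\lambda)x_t+\lambda e_{i_t}$.

These parameters satisfy $12/\tau\le\lambda\le1$ and $1/T\le\sqrt\lambda$. If a draw fails, or the query bound of Lemma 3 would be exceeded, communication stops and the agents keep their current decision.

For linear losses, most rounds need no communication. Set $A=8+\ln d+\ln(1+T)$, and let $c_0$ be the constant in Lemma 2.

> **Algorithm 2 (linear losses).** Start with $\tau$ equal to the least power of two that is at least $\sqrt T$. In each epoch:
>
> 1. Reset the clock, $y$ and the tracker, using fresh signs. Independently draw $E_1,\dots,E_d\sim\mathrm{Exp}(1)$, a uniform coordinate $I$, and a uniform $U\in[0,1]$.
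> 2. In round $t$, let $j_t=\arg\min_i(y_i(t)-E_i)$. Play $e_I$ if $U<\pi_I(t)$, and play $e_{j_t}$ otherwise. Perform the aggregating step and any block tracking due.
> 3. Once a tracking step brings the epoch's count of open blocks above $c_0\ell^4d(1+2A)$, double $\tau$ and start a new epoch.

Lemma 6 implements step 2 by occasional polling.

## 4 Assumptions and results

**Assumption 1:** The losses are arbitrary but fixed before the algorithm draws its random numbers.

**Assumption 2:** The local losses are differentiable, and $\|\nabla f_{k,t}(x)\|_\infty\le G$ on $\mathcal M$.

**Assumption 3:** Each $f_t$ is convex on $\mathbb R^d$ and satisfies
$$f_t(x+v)\le f_t(x)+\langle\nabla f_t(x),v\rangle+\tfrac G2\|v\|_1^2.$$

For example, squared and logistic losses with bounded labels and entrywise bounded features satisfy these assumptions with $G$ independent of $d$. No similarity between the agents' losses is required.

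**Theorem 1:** There is an absolute constant $c$ with the following property. Suppose that Assumptions 1–3 hold and $c\ell^2\sqrt{D/T}\le\varepsilon\le1$. A protocol based on Algorithm 1 gives every agent $\mathrm{Reg}_T\le\varepsilon GT$, and always sends at most
$$\tilde O(d+\varepsilon^{-2})$$
bits over each link in total.

**Theorem 2:** If, in addition, the local losses are linear, a protocol based on Algorithm 2 attains the same regret with
$$\tilde O(d+\varepsilon^{-1})$$
expected bits over each link.

In particular, regret $\tilde O(G\sqrt{DT})$ costs $\tilde O(d+T/D)$ bits per link for smooth losses and $\tilde O(d+\sqrt{T/D})$ for linear losses.

**Theorem 3:** Consider two agents joined by one link, with $G=1$ and $T^{-1/2}\le\varepsilon\le1/16$. Suppose that a protocol, possibly with shared randomness, guarantees $\mathrm{Reg}_T\le\varepsilon T$ for all linear losses satisfying Assumptions 1 and 2. On some such sequence, it sends $\Omega(d/\log T+1/\varepsilon)$ bits in expectation.

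Thus, up to logarithms, Theorem 2 is optimal in the worst case over networks, and so is Theorem 1 when $d\ge\varepsilon^{-2}$.

**Corollary 1:** Let $X\in\mathbb R^{N\times d}$ be given, and suppose that a single agent's losses $f_t(x)=\Phi_t(Xx)$ satisfy Assumptions 1–3. Algorithm 1 produces points $Xx_t$ with regret $O(G\ell^{3/2}\sqrt T)$, using $T$ evaluations of the gradients $\nabla\Phi_t$ and $\tilde O(N(d+T))$ further real-number operations.

For comparison, one exhaustive linear minimisation over the columns of $X$ already costs $Nd$. Corollary 1 uses the list of vertices, so the $T^{3/4}$ lower bounds for access through a linear oracle [21, 22] do not apply.

## 5 Performance analysis

Lemmas 1–6 concern the fast network with $G=1$. We first show that the position $\pi$ profits from movement at every scale. For a slow sequence, define
$$V(t)=\sum_{(a,W):\,a+W\le t}\chi\big(u(a+W)-u(a)\big),$$
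$$R(t)=\frac1{6m}\sum_{(a,W):\,a\le t}\Bigg[\theta_{a,W}(t)\Psi\big(u(t)-u(a)\big)+\frac1{2W}\sum_{s=a+1}^{\min\{t,a+2W\}}\Psi\big(u(s)-u(a)\big)\Bigg].$$
Here $V$ measures movement and $R$ records the resulting profit. Note that $R\ge0$ and $R(0)=0$.

**Lemma 1:** Every slow sequence satisfies the following.

(i) Each of $|\Delta\pi(t)|$, $|\Delta\ln\pi(t)|$ and $|\Delta\ln w(t)|$ is at most $6/\tau$.

(ii) If $\tilde y$ is slow and $|y(s)-\tilde y(s)|\le Y$ for all $s\le t$, then $|\ln w(t)-\ln\tilde w(t)|\le3Y$.

(iii) $\Delta R(t)-\frac23\Delta u(t)\le-\pi(t)\Delta y(t)+3/\tau^2$.

(iv) $V(t)\le48mR(t)+m$.

*Proof:* (i) The term $\theta_{a,W}(t)\psi(u(t)-u(a))$ vanishes at $t=a$ and at $t=a+2W$. Between these times, the factor $\psi$ has magnitude at most $4W/\tau$. Hence the term changes in one round by at most $2/\tau+(4W/\tau)/(2W)=4/\tau$, and $|\Delta\mu|\le4/\tau$. Since $2-\mu\ge1$, we obtain $|\Delta\ln\pi|\le2/\tau+4/\tau$. The other two claims follow from $\pi\le1$ and $|\Delta y|\le2/\tau$.

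(ii) The trends differ by at most $2Y$, so $|\ln\pi-\ln\tilde\pi|\le3Y$. The logarithms of the exponential terms differ by at most $Y$.

(iii) Only active windows change $R$. Because the taper decreases by $1/(2W)$, the bracket of an active window changes by
$$\theta_{a,W}(t)\big[\Psi(u(t+1)-u(a))-\Psi(u(t)-u(a))\big]\le\theta_{a,W}(t)\psi(u(t)-u(a))\Delta u+\tfrac12(\Delta u)^2.$$
Summing gives $\Delta R\le\mu\Delta u/3+(\Delta u)^2/6$. Using $|\Delta u-\varphi'(y)\Delta y|\le(\Delta y)^2/2$, we obtain
$$\Delta R-\tfrac23\Delta u\le-\tfrac{2-\mu}3\Delta u+\tfrac16(\Delta u)^2\le-\pi\Delta y+\tfrac23(\Delta y)^2.$$

(iv) Suppose that $a+2W\le t$. For $a+W<s\le a+2W$,
$$\chi\big(u(a+W)-u(a)\big)\le4\Psi\big(u(s)-u(a)\big)+4\Psi\big(u(s)-u(a+W)\big).$$
Average over these $W$ values of $s$. The right side uses the second half of window $(a,W)$ and the first half of window $(a+W,W)$. On summing over windows, each half is used at most once, which gives at most $8\cdot6mR(t)$. At each scale, at most one term of $V(t)$ remains, and it is at most one. □

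Call an estimate $S_B$ *accurate* if it lies between $\frac12$ and $\frac32$ times $\sum_{i\in B}v_i^2$.

**Lemma 2:** Suppose that all estimates up to time $t$ are accurate. Then the tracker refreshes exactly the coordinates in (3), and $|\hat u_i-u_i|\le1/4$ throughout, including just before a refresh. For an absolute constant $c_0$, the total number of open blocks is at most
$$c_0\ell^4\Big(d+\sum_iR_i(t)\Big).$$
The tracker uses $O(\ell T/\tau)$ queries, plus $O(\ell)$ per open block.

*Proof:* We argue by induction over tracking times. Assume that the accuracy bound on $\hat u$ holds just before tracking at time $s$. Fix a scale $W$ dividing $s$, and put $\omega_i=u_i(s)-u_i(s-W)$.

The derivative of $\varphi^{-1}$ at $u$ is $e^{u_+}$. Whenever $|u-u_i(s)|\le1$,
$$\tfrac17\le\tfrac12e^{-5/4}\le b_ie^{u_+}\le e^{5/4}\le4.$$
Integrating between the two levels gives
$$|v_i|\ge\tfrac17\min\{1,|\omega_i|\},\qquad \chi(v_i)\le16\chi(\omega_i).$$
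If $|\omega_i|\ge\delta$, every tested block containing $i$ therefore has $S_B\ge\delta^2/98$. The search reaches $i$, so (3) is implemented exactly.

The interval since a coordinate's last refresh splits into at most $2m$ intervals $[a,a+W]$ with $W\mid a$. On each of them its level changed by less than $\delta$. The error after tracking is thus at most $2m\delta=1/8$. The next $h$ rounds add at most $2h/\tau=1/8$, which completes the induction.

An open block has $\sum_{i\in B}v_i^2\ge\delta^2/150$, and hence $\sum_{i\in B}\chi(\omega_i)\ge\delta^2/2400$. Each coordinate belongs to $O(\ell)$ blocks. The number of open blocks is therefore $O(\ell\delta^{-2}\sum_iV_i(t))$, and Lemma 1(iv) gives the stated bound. Finally, there are $O(T/\tau)$ searches, and each open block causes at most two further tests or one exact check. □

We analyse an *ideal process* in which inaccurate estimates are replaced by exact squared norms, and rejection sampling continues until acceptance. By Lemma 2, its vectors $v$ are independent of the signs $\sigma$. For Algorithm 2, this statement is conditional on the start of an epoch, which we continue virtually for $T$ rounds with zero losses after the horizon.

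For a fixed vector, the random-sign estimate is inaccurate with probability at most $2e^{-r/24}$ [23]. There are at most $2dmT$ possible tests, so some replacement is needed with probability at most $T^{-2}$ per run or epoch. By (1) and Lemma 2, acceptance probabilities lie in $[1/12,1]$, and accepted proposals have law exactly $p_t$. Thus $O(\ell)$ proposals fail with probability at most $T^{-3}$.

The actual and ideal processes consequently agree except with probability $O(T^{-2})$ per run or epoch. Algorithm 2 has $O(\log T)$ epochs, because tracking ceases once $h>T$. Realised regret is at most $2T$ and communication is at most $\tilde O(dT)$, so these exceptions do not affect the bounds below.

**Lemma 3:** For every fixed $x^*\in\mathcal M$, the ideal Algorithm 1 satisfies
$$\mathbb E\sum_{t<T}\langle g_t,p_t-x^*\rangle=O(\tau\ell).$$
With probability $1-O(T^{-2})$, it uses $\tilde O(d+T)$ queries.

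*Proof:* Define
$$\Pi_t=\sum_i\Big[e^{-y_i(t)}+R_i(t)-\tfrac23u_i(t)+\ln(1+T)+1\Big].$$
Then $\Pi_0=O(d\ell)$ and
$$\Pi_t\ge\sum_i\big(e^{-y_i(t)}+1+R_i(t)\big)\ge\|w(t)\|_1.$$
Lemma 1(iii) and the inequality $e^{-s}\le1-s+s^2$ for $|s|\le1$ give
$$\Pi_{t+1}-\Pi_t\le-\sum_iw_i(t)\Delta y_i(t)+\frac4{\tau^2}\Pi_t=\Big(\zeta_t+\frac4{\tau^2}\Big)\Pi_t,$$
where
$$\zeta_t=\frac{\|w(t)\|_1}{\tau\Pi_t}\big(g_t(j_t)-\langle g_t,p_t\rangle\big).$$
Since $j_t$ is a fresh sample from $p_t$, the $\zeta_t$ are martingale differences bounded by $2/\tau$. As $4T/\tau^2\le1$,
$$\ln\Pi_T\le\ln\Pi_0+1+\sum_t\zeta_t.\tag{4}$$
By (2),
$$\sum_t\big(g_t(j_t)-\langle g_t,x^*\rangle\big)=-\tau\langle y(T),x^*\rangle\le\tau\ln\Pi_T.$$
Taking expectations and using (4) proves the first claim.

Azuma's inequality gives $\Pr(\sum_t\zeta_t\ge4)\le e^{-2\tau^2/T}\le T^{-2}$. Outside this event, $\sum_iR_i(T)\le e^5\Pi_0=O(d\ell)$. Lemma 2 then bounds tracking by $\tilde O(d+T/\tau)$ queries. Sampling adds $O(\ell^2)$ queries per round. □

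Next we compare the Frank-Wolfe iterate with $p_t$. The difficulty is that the sampled vertices affect later gradients.

**Lemma 4:** In the ideal Algorithm 1, for every $t$,
$$\mathbb E\langle\nabla f_t(x_t),x_t-p_t\rangle\le25\lambda+2/T.$$

*Proof:* By Lemma 1(i), $0\le q_i\le12/\tau\le\lambda$. Put $\bar q=\sum_ip_{t,i}q_i$. The definition of $q_i$ implies $p_{t,i}(1-q_i)=(1-\bar q)p_{t+1,i}$. Conditional on the earlier rounds and on $j_t$, therefore,
$$\Pr(i_t=i)=p_{t,i}\Big(1-\frac{q_i}\lambda\Big)+\frac{\bar q}\lambda p_{t+1,i}=p_{t,i}+\frac{p_{t+1,i}-p_{t,i}}\lambda.$$
Hence $z_t=x_t-p_t$ satisfies
$$z_{t+1}=(1-\lambda)z_t+\lambda\xi_t,\qquad z_0=0,\tag{5}$$
where the $\xi_t$ are martingale differences with $\|\xi_t\|_1\le2$.

*A noiseless comparison.* Fix $t$, put $a=\max\{0,t-\tau/32\}$, and condition on all rounds before $a$. Let $\tilde y(s)=y(s)$ for $s\le a$. For $s\ge a$, obtain $\tilde p_s$ from $\tilde y$ by Definition 3 and normalisation, and set
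$$\tilde x_s=\tilde p_s+(1-\lambda)^{s-a}z_a,\qquad \tilde g_s=\nabla f_s(\tilde x_s),$$
$$\Delta\tilde y_i(s)=\big(\tilde g_s(i)-\langle\tilde g_s,\tilde p_s\rangle\big)/\tau.$$
These quantities are deterministic under the conditioning, by Assumption 1.

Inductively, $\tilde x_s\in\mathcal M$ and the $\tilde y_i$ are slow. Indeed, $\tilde x_a=x_a$, and Lemma 1(i) gives
$$\tilde x_{s+1}-(1-\lambda)\tilde x_s=\tilde p_{s+1}-(1-\lambda)\tilde p_s\ge0.$$
By (5), $x_s-\tilde x_s=\beta_s+\nu_s$, where
$$\beta_s=p_s-\tilde p_s,\qquad \nu_s=\lambda\sum_{l=a}^{s-1}(1-\lambda)^{s-1-l}\xi_l.$$
Let $Y=\max_{s\le t}\|y(s)-\tilde y(s)\|_\infty$. The map from log-weights to probabilities is 1-Lipschitz from $\ell_\infty$ to $\ell_1$. Lemma 1(ii) thus gives $\|\beta_s\|_1\le3Y$.

*The effect of the noise on gradients.* The function
$$F_s(v)=f_s(\tilde x_s+v)-f_s(\tilde x_s)-\langle\tilde g_s,v\rangle$$
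is convex, non-negative and 1-smooth in $\ell_1$. Consequently, $F_s(v)\le\|v\|_1^2/2$ and $\|\nabla F_s(v)\|_\infty^2\le2F_s(v)$.

Apply smoothness while adding the terms of $\nu_s$ one at a time. The linear terms have mean zero, so for every constant $\kappa$,
$$\mathbb EF_s(\kappa\nu_s)\le2\kappa^2\lambda^2\sum_{l\ge0}(1-\lambda)^{2l}\le2\kappa^2\lambda.\tag{6}$$
Convexity now gives
$$\mathbb E\|\nabla f_s(x_s)-\tilde g_s\|_\infty^2\le\mathbb E\big[F_s(2\beta_s)+F_s(2\nu_s)\big]\le18\,\mathbb EY^2+8\lambda.$$
Write $\bar Y=(\mathbb EY^2)^{1/2}$. Including the rounding error $1/T\le\sqrt\lambda$, we obtain
$$\big(\mathbb E\|g_s-\tilde g_s\|_\infty^2\big)^{1/2}\le5\bar Y+4\sqrt\lambda.$$

*Closing the estimate.* Subtracting the recursions for $y$ and $\tilde y$ yields
$$\tau Y\le\sum_{s=a}^{t-1}\big(2\|g_s-\tilde g_s\|_\infty+\|\beta_s\|_1\big)+\max_{a\le s\le t}\Big|\sum_{l=a}^{s-1}\big(g_l(j_l)-\langle g_l,p_l\rangle\big)\Big|.$$
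The last sum is a martingale whose increments have variance at most one. By the inequalities of Minkowski and Doob,
$$\tau\bar Y\le\frac\tau{32}\big(13\bar Y+8\sqrt\lambda\big)+2\sqrt{\tau/32}.$$
Since $1/\tau\le\lambda/12$, this implies $\bar Y\le\sqrt\lambda$.

Finally,
$$\langle\nabla f_t(x_t),z_t\rangle=\langle\tilde g_t,\nu_t\rangle+\langle\nabla F_t(\beta_t+\nu_t),\nu_t\rangle+(1-\lambda)^{t-a}\langle\nabla f_t(x_t),z_a\rangle.$$
The first term has mean zero. By convexity and non-negativity, the second is at most
$$F_t(\beta_t+2\nu_t)\le\tfrac12F_t(2\beta_t)+\tfrac12F_t(4\nu_t),$$
whose expectation is at most $9\lambda+16\lambda$ by (6). The third vanishes if $a=0$, and is otherwise at most $2e^{-\lambda\tau/32}=2/T$. □

**Proof of Theorem 1:** Rescale so that $G=1$. By convexity, Lemmas 3 and 4, and the rounding bound, the fast-network regret is
$$O(\tau\ell+\lambda T+1)=O(\ell^{3/2}\sqrt T).$$
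The stopping rule enforces $\tilde O(d+T)$ bits per link and adds $O(1)$ to the expected regret.

For the actual network, divide time into periods of $K=\lfloor\varepsilon^2T/(c_1\ell^3)\rfloor$ rounds, where $c_1$ is a large constant. Pad the last period with zero losses. Use the first period for initialisation, and then interleave two copies of the algorithm, as in [24]. Each copy holds its decision for one period, takes the average local losses of that period as its input, and communicates during the following period.

One fast-network step needs $O(D\log d)$ actual rounds. It fits into a period when $c$ is sufficiently large relative to $c_1$. Each copy makes $O(T/K)$ steps, so the regret is $O(\ell^{3/2}\sqrt{KT})\le\varepsilon T$. The communication per link is $\tilde O(d+T/K)=\tilde O(d+\varepsilon^{-2})$. □

We turn to Algorithm 2. Within a virtually continued epoch, call $y_i(t)-E_i$ the *score* of $i$. Let $\alpha_t$ be the smallest score and $\Gamma_t$ the gap to the second smallest.

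Differences between the $y_i(t)$ do not depend on the perturbations. Given the other perturbations, coordinate $i$ therefore leads exactly when $E_i$ exceeds some threshold $\vartheta$. For $s\ge0$, we have $\Pr(E_i>\vartheta+s)\ge e^{-s}\Pr(E_i>\vartheta)$. Summing over $i$, as in [20], gives
$$\Pr(\Gamma_t\le s)\le1-e^{-s}\le s.\tag{7}$$
By (2), the leader's score does not change in its round. Hence $\alpha_t$ is non-increasing, with $\alpha_0=-\max_iE_i$.

**Lemma 5:** Algorithm 2 has regret $O(\ell\sqrt T)$.

*Proof:* Condition on the start of an epoch. The value $\alpha_t$ decreases only if $\Gamma_t\le2/\tau$, and then by at most $2/\tau$. By (7),
$$\mathbb E(-\alpha_T)\le1+\ln d+4T/\tau^2\le5+\ln d.$$
Moreover, $y_i(t)\ge\alpha_T$ for all $i$ and $t\le T$.

Let $t_*$ be the length of the epoch. Its regret for the rounded losses against a fixed coordinate $i^*$ is
$$-\tau y_{i^*}(t_*)+\tau\sum_{t<t_*}\mathbf 1\{U<\pi_I(t)\}\,\Delta y_I(t).$$
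The pair $(y,t_*)$ is independent of $(I,U)$. Averaging over $(I,U)$ and summing Lemma 1(iii), the second term becomes
$$\frac\tau d\sum_i\sum_{t<t_*}\pi_i(t)\Delta y_i(t)\le\tau\big(\ln(1+T)+3-\bar R\big),\qquad \bar R=\frac1d\sum_iR_i(t_*).$$
The expected regret of the epoch is thus at most $\tau(A-\mathbb E\bar R)$.

If another epoch starts, Lemma 2 and the stopping threshold imply $\bar R\ge2A$. Let $\tau_l=2^l\tau_0$ be the parameter of epoch $l$, and let $P_l$ be the probability that this epoch starts. The total expected regret is at most
$$\sum_l\tau_l(AP_l-2AP_{l+1})=A\sum_l(\tau_lP_l-\tau_{l+1}P_{l+1})\le A\tau_0.$$
Rounding adds at most two. □

**Lemma 6:** Algorithm 2 can be implemented with $\tilde O(d+\sqrt T)$ expected bits per link.

*Proof:* There are $O(\log T)$ epochs, so it suffices to consider one. A tracking step opens at most $2dm$ blocks. By the stopping rule and Lemma 2, tracking therefore costs $\tilde O(d+T/\tau)$.

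To *poll* at time $t$, the root computes $\pi_I(t)$ and queries $y_i(t)$ for all $i$ in
$$C_t=\{i:\hat u_i-E_i\le\min_j(\hat u_j-E_j)+1\}.$$
We have $\min_i(u_i-E_i)=\alpha_t$. Indeed, $u_i=y_i$ when $y_i\le0$, while $y_i>0$ implies $y_i-E_i\ge u_i-E_i>\alpha_0\ge\alpha_t$.

Since $|\hat u_i-u_i|\le1/4$, the set $C_t$ contains every coordinate with score at most $\alpha_t+1/2$. A poll thus determines $j_t$, the decision, and the margin
$$\eta_t=\min\{\Gamma_t,\ \tfrac12,\ |U-\pi_I(t)|\}.$$

*Size of a poll.* If $i\in C_t$, then $u_i-E_i\le\alpha_t+3/2$. This forces $u_i\le3/2$, and hence $y_i-u_i\le2$. Every member of $C_t$ therefore has score at most $\alpha_t+4$.

After removing a common shift, the scores are independent variables of the form $s_i-E_i$, with $s_i$ deterministic. If $d>3\ln T$, choose a level below which $3\ln T$ scores are expected. With probability at least $1-T^{-3}$, some score lies below it. Raising the level by four multiplies the expected count by at most $e^4$. Chernoff's inequality and a union bound show that $|C_t|=O(\ln T)$ for all $t$, except with probability $O(T^{-2})$. The same size bound is trivial if $d\le3\ln T$.

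*Number of polls.* The quantities $\Gamma_t$ and $\pi_I(t)$, and every difference of two scores, change by at most $6/\tau$ per round. After a poll at $t$, schedule the next at $t+k_t$, where $k_t=1+\lfloor\tau\eta_t/12\rfloor$. Neither the leader nor the decision changes before then.

For $t\le s<t+k_t$, we have $\eta_s\le3\eta_t/2$, so $1+\tau\eta_s\le19k_t$. The number of polls is therefore at most
$$1+19\sum_{s<T}\frac1{1+\tau\eta_s}.$$
By (7) and the uniformity of $U$, $\Pr(\eta_s\le x)\le3x$. Each summand consequently has expectation at most
$$3\int_0^{1/3}\frac{dx}{1+\tau x}\le\frac{3\ln(1+\tau)}\tau.$$
There are $\tilde O(\sqrt T)$ polls in expectation, each using $O(\ell)$ queries outside the exceptional event. That event contributes at most $\tilde O(dT)\cdot O(T^{-2})$ expected bits. □

**Proof of Theorem 2:** Use the periods and interleaving from the proof of Theorem 1. By Lemma 5, the regret is $O(G\ell\sqrt{KT})\le\varepsilon GT$. By Lemma 6, the expected communication is $\tilde O(d+\sqrt{T/K})=\tilde O(d+\varepsilon^{-1})$. □

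**Proof of Theorem 3:** Suppose that the expected communication is at most $Q$ on every input.

*Dependence on $\varepsilon$.* Take $k=\lfloor1/(64\varepsilon^2)\rfloor$ intervals of length $\lfloor T/k\rfloor$, followed by zero losses. Agent 1 always has zero loss. In interval $j$, agent 2 has loss $s_j\langle e_1-e_2,x\rangle$, where the $s_j$ are independent uniform signs.

Let $a_j\in[-1,1]$ be agent 1's average value of $\langle e_1-e_2,x_t\rangle$ in that interval. Let $a_j^0$ be the value it would produce if it received nothing during the interval. Then $a_j^0$ is independent of $s_j$, and $a_j=a_j^0$ unless a bit arrives. Hence $\mathbb E\sum_js_ja_j\ge-2Q$.

Khintchine's inequality gives $\mathbb E|\sum_js_j|\ge\sqrt{k/2}$. It follows that
$$\varepsilon T\ge\tfrac12\lfloor T/k\rfloor\big(\sqrt{k/2}-2Q\big).$$
Thus $\sqrt{k/2}-2Q\le4k\varepsilon\le\sqrt k/2$, and $Q\ge\sqrt k/10=\Omega(1/\varepsilon)$.

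*Dependence on $d$.* Deciding with error at most $1/3$ whether two privately held subsets of $\{1,\dots,d\}$ intersect requires $\Omega(d)$ bits, even with shared randomness [25]. Given such sets $Z_1,Z_2$, let agent $k$ have loss $-\sum_{i\in Z_k}x_i$ in every round.

A common element has average loss $-1$, while every other vertex has loss at least $-1/2$. If the sets intersect, agent 1's time-averaged decision therefore puts expected mass at least $1-2\varepsilon\ge7/8$ on their intersection. Sampling from this decision and checking the sampled element costs $O(\log d)$ further bits.

Silence may carry information in the synchronous model. To simulate it in an ordinary protocol, the parties repeatedly announce the next round in which they would speak if they heard nothing, and then transmit the earliest messages. The expected cost is $O((Q+1)\log T)$. Stopping at eight times this bound adds error at most $1/8$. Hence $(Q+1)\log T+\log d=\Omega(d)$. Together with the first bound, this proves the theorem. □

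**Proof of Corollary 1:** Omit the rounding, and let $X_i$ be the columns of $X$. Store the prefix sums
$$H_t=\sum_{s<t}\nabla\Phi_s(Xx_s),\qquad J_t=\sum_{s<t}g_s(j_s).$$
Then $y_i(t)=(\langle H_t,X_i\rangle-J_t)/\tau$.

For each block $B$ and each $\rho\le r$, also store $\sum_{i\in B}\sigma_{\rho i}b_i(X_i,1)\in\mathbb R^{N+1}$. Initialisation costs $\tilde O(Nd)$, and every query then costs $O(N)$. A refresh changes $O(\ell^2)$ of these vectors. A binary tree of the values $e^{-\hat u_i}$ supplies each proposal in $O(\log d)$ operations, and updating $Xx_t$ costs $O(N)$. The claim follows from Lemma 3 and the fast-network regret bound. □

## 6 Conclusion

Over the simplex, near-optimal distributed online learning needs only polylogarithmically many gradients' worth of communication, plus a term that depends on the dimension only through logarithms. For linear losses, the resulting bound $\tilde\Theta(d+1/\varepsilon)$ is tight.

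The results have three limitations. They bound total communication, so individual messages may be long. Outside the setting of Corollary 1, the agents still compute and store full local gradients. The losses must also be fixed in advance, whereas [9] allows an adaptive adversary. For smooth losses with $d<\varepsilon^{-2}$, the optimal dependence on $\varepsilon$ remains open between our upper and lower bounds.
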